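# On the Uniqueness of the Exponential Loss in Decentralized Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Surrogate losses and $f$-divergences are brought into quantizer design in the hope of making it easier than direct minimization of the error probability. We ask which of them do so in a network of conditionally independent sensors. Among nontrivial margin losses that are bounded below, the answer is a single universal equivalence class, that of the *exponential loss*. For every other such loss, choosing optimal one-bit quantizers is NP-hard, even with equal priors and ternary observations, and there are two identically distributed sensors whose optimal quantizers must differ. No convexity, smoothness or computability of the loss is assumed. We then find all $f$-divergences, symmetric or not, under which identical sensors can always share a quantizer. They are the Chernoff coefficients, together with the divergences for which $u^2(u^2f'')''$ is a nonnegative mixture of powers of $u$. Under mild growth and computability conditions, every other $f$-divergence leads to an NP-hard design problem.

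## 1 Introduction

The *$f$-divergences* [1, 6] have long served as design criteria for signals and quantizers, on the grounds that they are easier to optimize than the probability of error [10, 15, 11]. In a network of conditionally independent sensors, some of them plainly are. The Bhattacharyya coefficient is a product over sensors and the Kullback-Leibler divergence is a sum. Under either criterion each sensor can be designed alone, and identical sensors can be given identical quantizers.

*Surrogate loss functions* have a parallel role in classification. Nguyen, Wainwright and Jordan [13, 14] showed that minimizing a surrogate risk over quantizers amounts to maximizing an $f$-divergence. They partitioned losses into *universal equivalence classes* according to how they rank quantizers, and proved consistency for the class of the 0-1 loss. Duchi, Khosravi and Ruan [7] extended this theory to several hypotheses. These results identify the class that is statistically correct. They do not say which classes simplify the design of a network.

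This paper answers that question with three results.

- For losses bounded below, optimal one-bit design takes polynomial time in the class of the exponential loss and is NP-hard in every other nontrivial class (Theorem 4). The hard cases include the error probability and the mutual information.
- In each of those other classes, two identically distributed sensors can require different quantizers (Theorem 6).
- Among all $f$-divergences, those that never force identical sensors to differ form two explicit families (Theorem 10). Outside these families, design is again NP-hard under mild conditions (Theorem 11).

The closest earlier results concern the 0-1 loss. Tsitsiklis and Athans [20] proved NP-hardness for two *dependent* sensors, and Hanna et al. [9] proved it for empirical distributions. Bhattacharyya et al. [2] showed that the variational distance between product distributions is #P-complete to compute, which is a statement about evaluating a design rather than finding one. Identical quantizers are known to be suboptimal for the error probability in some finite networks [18, 4], although they are asymptotically optimal in large ones [17, 3, 16]. In another direction, Mu et al. [12] characterize the divergences that are additive over independent observations. We assume no rule for combining observations, and our second family contains divergences that are neither additive nor multiplicative. To our knowledge, neither the complexity of design nor the optimality of identical quantizers has previously been classified across losses.

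## 2 Background

This section fixes notation and recalls the two criteria for which design is known to decouple.

### 2.1 Losses and divergences

For a convex function $f:(0,\infty)\to\mathbb R$ and positive measures $\mu,\pi$ on a finite set, let $I_f(\mu,\pi)=\sum_z\pi(z)f(\mu(z)/\pi(z))$. Given a loss $\phi:\mathbb R\to\mathbb R$, put

$$H(\mu,\pi):=\inf_\alpha\{\mu\phi(\alpha)+\pi\phi(-\alpha)\},\qquad f(u):=-H(u,1). \tag{1}$$

If $\mu(z)=P(Y=1,Z=z)$ and $\pi(z)=P(Y=-1,Z=z)$, the optimal $\phi$-risk based on $Z$ is $R_\phi=\sum_zH(\mu(z),\pi(z))=-I_f(\mu,\pi)$ [13, Lemma 2].

**Definition 1.** *A loss $\phi$ is* admissible *if $\inf\phi=0$ and $H(1,1)>0$. It is of* exponential type *if, in addition, $H(\mu,\pi)=c\sqrt{\mu\pi}$ for some $c>0$.*

Any loss that is bounded below can be shifted to have infimum zero, and $H(1,1)=0$ would then make every risk vanish. Thus the definition covers the 0-1 loss and, after a shift, every nonnegative convex loss with $\phi'(0)<0$. Two losses are universally equivalent precisely when their functions $f$ agree up to a positive factor and an affine term [13, Theorem 6]. Hence exponential type means universal equivalence to $e^{-\alpha}$.

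For admissible $\phi$, the function $H$ is symmetric, concave, homogeneous of degree one and nondecreasing in each argument. It is positive on $(0,\infty)^2$ and zero on the axes. Being nonnegative and upper semicontinuous, it is continuous up to the axes. Finally,
$$H(v+v')\ge H(v)+H(v'),$$
with strict inequality if $f$ is strictly convex and the positive vectors $v,v'$ are not proportional.

### 2.2 Networks of independent sensors

Let $Y\in\{-1,1\}$ have priors $p=P(Y=1)$ and $q=P(Y=-1)$. Each of $S$ sensors observes a letter from a finite alphabet. The observations are independent given $Y$, and all probabilities are positive. Sensor $i$ sends the message $z^i=Q^i(x^i)$.

We identify a letter $x$ with the vector $(P(x|1),P(x|-1))$, and a message $z$ with the sum $v(z)$ of its letters. With vectors multiplied coordinatewise,

$$R_\phi(Q^1,\dots,Q^S)=\sum_{z^1,\dots,z^S}H\big((p,q)\,v(z^1)\cdots v(z^S)\big). \tag{2}$$

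Merging messages cannot decrease the risk.

We consider only deterministic quantizers. A stochastic quantizer is a mixture $Q=\sum_j\lambda_jQ_j$ of deterministic ones, and the risk is concave in each $Q^i$, so randomization does not improve the optimum. Moreover $R_\phi(Q,Q)\ge\sum_{j,l}\lambda_j\lambda_lR_\phi(Q_j,Q_l)$. If every deterministic pair $(Q,Q)$ is suboptimal, so is every stochastic one.

#### 2.2.1 Illustrative examples

**Exponential loss.** Here $R_\phi=2\sqrt{pq}\prod_i\rho(Q^i)$, where $\rho(Q)=\sum_z\sqrt{v_1(z)v_2(z)}$. Each factor can be minimized separately. For one-bit quantizers, $\rho$ is a concave function of the vector of the first message. The convex hull of these vectors is a polygon whose vertices are likelihood-ratio threshold rules (cf. [19]). Sums of two square roots of rationals can be compared exactly by squaring, so an optimal design can be found in polynomial time.

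**Symmetric Kullback-Leibler divergence.** The loss $e^{-\alpha}-\alpha$ of [13] has $H=\mu+\pi-(\mu-\pi)\log(\mu/\pi)$. Its risk is a constant plus a sum over sensors, so its design also decouples. This loss is unbounded below, which shows that the lower bound in Definition 1 cannot be dropped from Theorems 4 and 6.

## 3 Complexity of quantizer design

Throughout this section, $\phi$ is admissible and the priors are equal.

### 3.1 From $\phi$-risk to random walk

Define the *profile* $\psi(x):=H(e^{x/2},e^{-x/2})$, so that $H(\mu,\pi)=\sqrt{\mu\pi}\,\psi(\log(\mu/\pi))$. The profile is even, positive and locally Lipschitz, and
$$\psi(x)=e^{|x|/2}H(1,e^{-|x|})=o(e^{|x|/2})\qquad\text{as }|x|\to\infty.$$
It is constant exactly when $\phi$ is of exponential type.

Associate with $Q^i$ a random variable $\xi_i$ that equals $\log(v_1(z)/v_2(z))$ with probability $\sqrt{v_1(z)v_2(z)}/\rho(Q^i)$. Taking these variables independent, equation (2) becomes

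$$R_\phi=\frac12\prod_{i=1}^S\rho(Q^i)\cdot\mathbb E\,\psi(\xi_1+\dots+\xi_S). \tag{3}$$

Write $D=d/dx$ and $\mathcal D:=(\tfrac14-D^2)^2D^2$. The next lemma is the only consequence of nonconstancy that we need.

**Lemma 2.** *Suppose that $\psi$ is not constant. There are rationals $\delta>0$ and $L$ with the following property. Let $\Theta$ be the sum of eight uniform variables on $[-\delta,\delta]$ and a uniformly signed $\pm L$, all independent. Then $\Psi(x):=\mathbb E\psi(x+\Theta)$ is even and of class $C^8$, and $\mathcal D\Psi(0)>0$.*

*Proof.* Let $\psi_\delta$ be obtained by averaging $\psi$ over the eight uniform variables only. It is even and $C^8$. For $j\le8$, its $j$th derivative at $x$ is bounded in absolute value by $\delta^{-j}\max_{|y-x|\le8\delta}\psi(y)$, and so is $o(e^{|x|/2})$. Choose a rational $\delta$ small enough that $\psi_\delta$ is not constant.

We use a maximum principle: if $g\in C^2$, $g=o(e^{|x|/2})$ and $(\frac14-D^2)g\le0$, then $g\le0$. Indeed, for $t>0$ the function $g_t=g-t\cosh(x/2)$ satisfies the same inequality and tends to $-\infty$. At its maximum, $g_t\le4g_t''\le0$. Now let $t\to0$.

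If $\mathcal D\psi_\delta\le0$ everywhere, two applications of this principle give $\psi_\delta''\le0$. This is impossible, since a positive concave function on $\mathbb R$ is constant. Hence $\mathcal D\psi_\delta(L)>0$ for some rational $L$, and by evenness $\mathcal D\Psi(0)=\mathcal D\psi_\delta(L)$. ∎

### 3.2 Erasure sensors

An *erasure sensor of strength* $\varepsilon\in(0,\frac12]$ observes $X\in\{-1,0,1\}$ with
$$P(x|y)=(1+\varepsilon xy)/3.$$
Up to relabeling, it has two informative one-bit quantizers: for $\sigma=\pm1$, the rule $Q_\sigma$ reports whether $X=\sigma$. They have the same coefficient $\rho$. If $\xi$ is the variable associated with $Q_{+1}$, then $\sigma\xi$ is the one associated with $Q_\sigma$.

**Lemma 3.** *Let $\Psi$ be even and $C^8$. For erasure sensors with strengths $\varepsilon_1,\dots,\varepsilon_n$ of sum $\tau\le\frac12$,*

$$\mathbb E\,\Psi\Big(\sum_i\sigma_i\xi_i\Big)=C_0+\frac{\mathcal D\Psi(0)}{18}\Big(\sum_i\sigma_i\varepsilon_i^3\Big)^2+O(\tau^8). \tag{4}$$

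*Here $C_0$ does not depend on the signs, and the implied constant depends only on $\Psi$.*

*Proof.* The messages of $Q_{+1}$ are $\frac13(1+\varepsilon,1-\varepsilon)$ and $\frac13(2-\varepsilon,2+\varepsilon)$. Thus $\xi=2\varepsilon+O(\varepsilon^3)$ with probability $\frac13+O(\varepsilon^2)$, and $\xi=-\varepsilon+O(\varepsilon^3)$ otherwise. It follows that $\mathbb E\xi^3=2\varepsilon^3+O(\varepsilon^5)$. Since $\mathbb Ee^{\pm\xi/2}=1/\rho$, we have $\mathbb E\sinh(\xi/2)=0$, and so $\mathbb E\xi=-\varepsilon^3/12+O(\varepsilon^5)$.

Put $T=\sum_i\sigma_i\xi_i$ and $\Delta=\sum_i\sigma_i\varepsilon_i^3$. Then $|T|=O(\tau)$, and the cumulants of $T$ satisfy $\kappa_j=O(\tau^j)$. The even cumulants do not depend on the signs, and
$$\kappa_1=-\Delta/12+O(\tau^5),\qquad \kappa_3=2\Delta+O(\tau^5).$$
In particular $\kappa_1=O(\tau^3)$.

Expand $\Psi$ to order six, with remainder $O(\tau^8)$, and express $\mathbb ET^2,\mathbb ET^4,\mathbb ET^6$ through cumulants. Every monomial contains an even number of odd cumulants. Those containing none go into $C_0$. The others are $O(\tau^8)$, except for $\kappa_1^2$, $4\kappa_1\kappa_3$ and $10\kappa_3^2$ in the three moments respectively. Up to $O(\tau^8)$, these contribute
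$$\Delta^2\left(\frac{\Psi''(0)}{288}-\frac{\Psi^{(4)}(0)}{36}+\frac{\Psi^{(6)}(0)}{18}\right)=\frac{\Delta^2}{18}\,\mathcal D\Psi(0).\qquad∎$$

### 3.3 From Partition to quantizer design

When $\mathcal D\Psi(0)>0$, the sensors do best by balancing their signs. The remaining step is to produce the smoothing of Lemma 2 inside the network, using additional sensors.

**Theorem 4.** *Fix an admissible loss $\phi$. Consider the problem of finding one-bit quantizers that minimize $R_\phi$, given the rational probability tables of conditionally independent sensors.*

*(a) If $\phi$ is of exponential type, the problem is solvable in polynomial time.*

*(b) Otherwise it is NP-hard, even when the priors are equal and each sensor has at most three letters.*

*Proof.* Part (a) was shown in Section 2.2.1. For (b) we reduce from the NP-complete problem Partition [8]: given positive integers $m_1,\dots,m_n$ with sum $N$, decide whether some signs are *balanced*, meaning $\sum_i\sigma_im_i=0$.

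Take $\delta,L,\Theta,\Psi$ from Lemma 2. Let $t=1/(KN^4)$, where $K$ is a large integer depending only on $\phi$, and let $r=\lceil8\log_2(1/t)\rceil$. The network has two parts.

- There are $n$ erasure sensors, with rational strengths satisfying $|\varepsilon_i^3-t^3m_i|\le t^3/(4n)$. Their sum obeys $\tau\le2tN\le\frac12$.
- There are $8r+1$ binary symmetric sensors, with letters proportional to $(e^\ell,1)$ and $(1,e^\ell)$. One has $\ell=L$, and eight have $\ell=\delta2^{-j}$ for each $j=1,\dots,r$. Each $\ell$ is perturbed by at most $2^{-r}/r$ to make $e^\ell$ rational.

These tables can be written down in polynomial time.

Take any optimal design. Replacing an uninformative quantizer by an informative one cannot increase the risk. After doing so, each binary sensor forwards its observation and erasure sensor $i$ uses some $Q_{\sigma_i}$. Over designs of this form, the product in (3) is constant.

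With independent uniform signs, $\sum_{j\ge1}\pm\delta2^{-j}$ is uniform on $[-\delta,\delta]$. The sum of the variables of the binary sensors can therefore be coupled to lie within $O(2^{-r})=O(t^8)$ of $\Theta$. All sums stay in a fixed compact interval, on which $\psi$ is Lipschitz. By Lemma 3, the expectation in (3) equals
$$C_0+c\,\Delta^2+O(t^8N^8)=C_0+c\,\Delta^2+O(t^6/K^2),\qquad c=\mathcal D\Psi(0)/18>0.$$

Since $|\Delta/t^3-\sum_i\sigma_im_i|\le\frac14$, balanced signs give $\Delta^2\le t^6/16$ and all others give $\Delta^2\ge9t^6/16$. For $K$ large, the signs of an optimal design are therefore balanced whenever balanced signs exist. ∎

The reduction never evaluates $\phi$. It depends on the loss only through the three constants $\delta$, $L$ and $K$.

## 4 Identical sensors and different quantizers

The same interaction forces identical sensors to behave differently, a conclusion that needs no complexity assumption.

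**Lemma 5.** *Let $\phi$ be admissible and not of exponential type. There is an equal-prior network of two identical erasure sensors and one binary symmetric sensor in which no optimal one-bit design gives the erasure sensors the same quantizer.*

*Proof.* By Lemmas 2 and 3, $\mathbb E\Psi(\xi_1+\xi_2)>\mathbb E\Psi(\xi_1-\xi_2)$ when the common strength $\varepsilon$ is small. As $\Theta$ is symmetric, $\Psi$ is an average of the functions $\frac12[\psi(\cdot+\ell)+\psi(\cdot-\ell)]$. One of them satisfies the same inequality. Give the third sensor this value of $\ell$ and let it forward its observation, as is optimal. By (3), opposite signs are then strictly better than equal signs. An uninformative pair is no better than equal signs. ∎

Consequently, no rule that chooses a sensor's quantizer from its own distribution and the prior can be optimal in all networks. We now remove the third sensor.

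**Theorem 6.** *Let $\phi$ be admissible and not of exponential type. Put $k=4$ if $f$ is strictly convex, and $k=2$ otherwise. There are a prior and two identically distributed sensors with $k+1$ letters such that*
$$\min_{Q^1,Q^2}R_\phi(Q^1,Q^2)<\min_QR_\phi(Q,Q),$$
*where the minima range over all $k$-level quantizers.*

*Proof.* Any finite list of positive vectors can serve as the letters. If their sum is $(s_1,s_2)$, normalize the coordinates and take the prior proportional to $(s_1^2,s_2^2)$. Up to a positive constant, which we suppress, the risk is then $\sum H(v(z^1)v(z^2))$.

*Case 1: $f$ is not strictly convex.* Take a maximal nondegenerate interval on which $f$ is affine. It is not all of $(0,\infty)$. By the symmetry $f(u)=uf(1/u)$, we may assume that it has a finite right endpoint $u_1$. Subtracting an affine function from $f(u_1u)$ gives a convex function $g$ that vanishes on some $[u_0,1]$ with $0<u_0<1$, and is positive on $(1,\infty)$. It suffices to construct an example for the maximization of $I_g$, because we can then multiply the first coordinate of every letter by $\sqrt{u_1}$.

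There are $1<\beta<\alpha$, arbitrarily close to 1, with $g(\alpha\beta)^2>g(\alpha^2)g(\beta^2)$. Otherwise $\log g(e^x)$ would be convex on a right neighborhood of 0 while tending to $-\infty$ at 0. Set
$$v_\alpha=(\alpha,1)/\sqrt{g(\alpha^2)},\qquad v_\beta=(\beta,1)/\sqrt{g(\beta^2)}.$$
Convexity gives $g(\alpha^2)/g(\beta^2)\ge(\alpha-1)/(\beta-1)>1$. Thus $v_\beta-v_\alpha$ has positive second coordinate, and its ratio of first to second coordinate is
$$\beta-\frac{\alpha-\beta}{\sqrt{g(\alpha^2)/g(\beta^2)}-1}\ \in\ [\beta-2(\alpha-1),\,\beta).$$

Fix $r\in(\sqrt{u_0},1)$, and take $\alpha$ so close to 1 that $r\alpha<1$ and $\beta-2(\alpha-1)>r$. The letters are $tv_\alpha$, $t(v_\beta-v_\alpha)$ and $(r,1)$.

Every message has ratio in $[r,\alpha]$. For small $t$, a message containing the third letter has ratio below $1/\alpha$, so every pair involving such a message contributes zero to $I_g$. A nonconstant quantizer is described by its other message, which is $tv_\alpha$, $tv_\beta$ or $t(v_\beta-v_\alpha)$. Used at both sensors, these give $I_g=t^2$, $I_g=t^2$ and $I_g\le t^2$. Using the first at one sensor and the second at the other gives
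$$I_g=t^2\,g(\alpha\beta)\big/\sqrt{g(\alpha^2)g(\beta^2)}>t^2.$$

*Case 2: $f$ is strictly convex.* Let $a=(1+\varepsilon,1-\varepsilon)$, $b=(1-\varepsilon,1+\varepsilon)$ and $\mathbf 1=(1,1)$, with $\varepsilon$ from Lemma 5. For sets of vectors, write $\Gamma_w(A,B)=\sum_{v\in A,v'\in B}H(wvv')$. The risks in Lemma 5 are sums of two such expressions, one for each letter of the third sensor. Hence some positive vector $w$ satisfies

$$\Gamma_w(A,A)+\Gamma_w(B,B)-2\Gamma_w(A,B)>0,\qquad A=\{\lambda a,\,b+\mathbf 1\},\quad B=\{\lambda a+\mathbf 1,\,b\}, \tag{5}$$

for $\lambda=1$, and so for all $\lambda$ near 1.

Put $n_+=(1,\eta)$ and $n_-=(\eta,1)$. Take two *heavy* letters $w^{-1/2}n_\pm$ and three *light* letters $tw^{1/2}v$, where $v\in\{\lambda a,\mathbf 1,b\}$ and $\lambda\in[\frac12,2]$. We first choose $\eta$ small and then $t$ small. Every four-level quantizer is a coarsening of one that merges exactly two letters, so it suffices to compare those.

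Let $R_0$ be the risk without quantization, and define
$$G(v)=H(vn_+)+H(vn_-),\qquad J(v,v')=G(v+v')-G(v)-G(v').$$
If $Q$ merges the light letters indexed by $v$ and $v'$, then, uniformly in $\lambda$,

$$R_\phi(Q,Q)=R_0+2tJ(v,v')+O(t^2). \tag{6}$$

Suppose instead that $Q$ merges the heavy letter $n_+$ with the light letter $v$. We bound $R_\phi(Q,Q)-R_0$ from below by merging only at the first sensor and retaining only the letter $n_-$ of the second. For $t\le\eta$, monotonicity and concavity give
$$H(\eta w^{-1}+tvn_-)-H(\eta w^{-1})-tH(vn_-)\ \ge\ t\big[H(w^{-1}+(0,v_2))-H(w^{-1})-H(vn_-)\big].$$

The function $H$ is strictly increasing in each coordinate, being nondecreasing and strictly concave in it. Also $v_2\ge\frac14$. Thus the bracket exceeds a fixed $c>0$ as $\eta\to0$, whereas $J(b,\mathbf 1)\to0$. The letter $n_-$ is treated in the same way. Fix $\eta<1$ so small that these bounds hold and $2J(b,\mathbf 1)<c$. Merging the two heavy letters costs at least a positive constant independent of $t$. For small $t$, then, every merge involving a heavy letter is worse than merging $b$ with $\mathbf 1$.

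It remains to compare the light merges. Since $G$ is symmetric and $a+b=2\cdot\mathbf 1$,
$$J(a,\mathbf 1)=J(b,\mathbf 1),\qquad J(a,b)-J(b,\mathbf 1)=J(a,b+\mathbf 1)>0.$$
Moreover, for $\lambda'>\lambda$,
$$J(\lambda'a,\mathbf 1)-J(\lambda a,\mathbf 1)=J\big((\lambda'-\lambda)a,\lambda a+\mathbf 1\big)>0.$$

Let $Q_A$ merge $b$ with $\mathbf 1$, and let $Q_B$ merge $\lambda a$ with $\mathbf 1$. By (6) and the intermediate value theorem, there is a choice $\lambda=\lambda(t)\to1$ for which $R_\phi(Q_A,Q_A)=R_\phi(Q_B,Q_B)$. For small $t$, this common value is $\min_QR_\phi(Q,Q)$. In the expression
$$R_\phi(Q_A,Q_A)+R_\phi(Q_B,Q_B)-2R_\phi(Q_A,Q_B),$$
all terms involving a heavy letter cancel, leaving $t^2$ times the left side of (5). Hence $(Q_A,Q_B)$ is strictly better than every identical pair. ∎

## 5 Classification of symmetry-preserving divergences

We now allow any convex $f:(0,\infty)\to\mathbb R$, including those that arise from unbounded losses or from no margin loss at all. As in the definition of universal equivalence, the competing quantizers are arbitrary.

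**Definition 7.** *The function $f$* preserves symmetry *if, for every prior, every number $S$ of identically distributed sensors and every nonempty class $\mathcal Q$ of quantizers, some design $(Q,\dots,Q)$ maximizes $I_f$ over $\mathcal Q^S$.*

### 5.1 From divergence to quadratic form

Represent a quantized sensor by the law $\nu$ of its log-likelihood ratio under $Y=-1$. These laws form the convex set $\mathcal E$ of finitely supported probability measures with $\int e^x\,d\nu=1$. With $F(x)=f(e^x)$ and $\theta=\log(p/q)$,
$$I_f=q\int F(\theta+x)\,d(\nu_1*\dots*\nu_S)(x).$$

Let $\mathcal T$ be the space of finitely supported signed measures that annihilate $1$ and $e^x$. Every finite set lies in the support of some $\nu\in\mathcal E$, as one sees by mixing two-point laws and $\delta_0$. If the support of $\nu$ contains that of $d\in\mathcal T$, then $\nu\pm td\in\mathcal E$ for small $t$. In particular $\mathcal T$ lies in the span of $\mathcal E$.

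Define the symmetric bilinear form $B(\zeta,\zeta')=\iint F(x+y)\,d\zeta(x)\,d\zeta'(y)$. Any two members of $\mathcal E$ arise from one sensor, by taking the two coordinates of a product observation as quantizers. Applying Definition 7 with $S=2$ and equal priors therefore gives

$$B(\nu,\nu')\le\max\{B(\nu,\nu),B(\nu',\nu')\}\qquad\text{for all }\nu,\nu'\in\mathcal E. \tag{7}$$

This is a quasi-convexity condition. In finite dimensions, a quasi-convex quadratic function has at most one negative direction [5], and the first two steps below adapt that idea. The form $F(x+y)$ of the kernel then determines $f$ completely.

**Lemma 8.** *Suppose that (7) holds and $B(d,d)<0$ for some $d\in\mathcal T$. Then, up to an affine term, $f(u)=-cu^s$ with $c>0$ and $0<s<1$.*

*Proof. Step 1: a negative direction has a sign.* Suppose that $B(\cdot,d)$ takes both signs on $\mathcal E$. By mixing, we find $\nu\in\mathcal E$ with $B(\nu,d)=0$ whose support contains that of $d$. Then the pair $\nu\pm td$ violates (7). The functional $B(\cdot,d)$ also cannot vanish on all of $\mathcal E$, whose span contains $d$. So it is either nonnegative or nonpositive on $\mathcal E$, and not both. This applies to every $d\in\mathcal T$ with $B(d,d)<0$.

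*Step 2: the divergence is bounded.* Normalize $d$ so that $B(d,d)=-1$ and $B(\cdot,d)\ge0$ on $\mathcal E$. Let $d'\in\mathcal T$ satisfy $B(d,d')=0$. Step 1 applies to $d+td'$ throughout the interval $\{t:t^2B(d',d')<1\}$. Its two alternatives are closed conditions on $t$, so by connectedness $B(\cdot,d+td')\ge0$ on $\mathcal E$ for all these $t$.

If $B(d',d')\le0$, the interval is $\mathbb R$. Then $B(\cdot,d')$ vanishes on $\mathcal E$, and $B(d',d')=0$. In every case, therefore, $B(d',d')\ge0$ and

$$|B(\nu,d')|\le B(\nu,d)\sqrt{B(d',d')}\qquad\text{for all }\nu\in\mathcal E. \tag{8}$$

Given $\nu\in\mathcal E$, put $\beta=B(\nu,d)$, $\beta_0=B(\delta_0,d)$ and $d'=\nu-\delta_0+(\beta-\beta_0)d$. Then $B(d,d')=0$ and $B(d',d')=B(\nu,d')-B(\delta_0,d')$. By (8), $\sqrt{B(d',d')}\le\beta+\beta_0$. Using (8) once more,
$$\int F\,d\nu=F(0)+B(\delta_0,d')-(\beta-\beta_0)\beta_0\le F(0)+2\beta_0^2.$$

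*Step 3: normalization.* Adding an affine function to $f$ preserves the hypotheses and the boundedness of these integrals. First make $f\ge0$. Two-point laws with likelihood ratios $\{u,2\}$ as $u\to0$, and $\{\frac12,u\}$ as $u\to\infty$, show that $f(0+)$ and $\lim_{u\to\infty}f(u)/u$ are finite. Now make both limits zero. Since $f$ is convex and not affine, $h:=-F$ is strictly positive. Furthermore $\pi f(\mu/\pi)$ extends continuously by zero to the axes.

*Step 4: rigidity.* Let $\zeta$ be a finitely supported nonnegative measure for which $c_1=1-\int e^xd\zeta$ and $c_2=1-\int d\zeta$ are positive. Complete it to a member of $\mathcal E$ by adding the letters $(c_1-\eta,\eta)$ and $(\eta,c_2-\eta)$. As $\eta\to0$, every term of $B$ involving an added letter vanishes. Thus (7) extends to such measures.

Any two nonzero, finitely supported nonnegative measures can be rescaled to be of this kind and to have equal diagonal values. Since $B<0$ on them, we obtain
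$$B(\zeta,\zeta')^2\ge B(\zeta,\zeta)\,B(\zeta',\zeta').$$
Point masses show that $\log h$ is concave. The choice $\zeta=\delta_0$ and $\zeta'=\delta_x/h(x)+\delta_{-x}/h(-x)$ gives
$$4\ge\frac{2h(0)^2}{h(x)h(-x)}.$$
Hence $\log h(x)+\log h(-x)$ is concave and bounded below on $\mathbb R$, so it is constant. Then $\log h$ is also convex, and $h(x)=ce^{sx}$. The limits in Step 3 force $0<s<1$. ∎

### 5.2 From quadratic form to divergence

When $B$ has no negative direction, we use Widder's theorem [21]. It states that if $V$ is continuous on $\mathbb R$ and every matrix $[V(x_i+x_j)]$ is positive semidefinite, then $V(x)=\int e^{sx}M(ds)$ for a unique nonnegative measure $M$.

**Lemma 9.** *We have $B(d,d)\ge0$ for all $d\in\mathcal T$ if and only if $f$ is smooth and*

$$u^2\big(u^2f''(u)\big)''=\int_{\mathbb R}u^s\,M(ds)\qquad\text{for all }u>0, \tag{9}$$

*for some nonnegative measure $M$. In that case $\int F(\theta+x)\,(d*d)(dx)\ge0$ for all $\theta\in\mathbb R$ and $d\in\mathcal T$.*

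*Proof.* Under $u=e^x$, the operator $u^2\,d^2/du^2$ becomes $D^2-D$. Let $V=(D^2-D)^2F$, in the sense of distributions.

Assume $B\ge0$ on the diagonal of $\mathcal T$. For a test function $\chi$, the measure $(\chi''+\chi')\,dx$ annihilates $1$ and $e^x$. Approximate it by Riemann sums, and correct the two moments with vanishing masses at 0 and 1. These approximations lie in $\mathcal T$, and passing to the limit gives $\langle V,\chi*\chi\rangle\ge0$.

Let $\chi_\varepsilon$ be an even, nonnegative mollifier. Taking $\chi$ to be a linear combination of its translates shows that $V_\varepsilon=V*\chi_\varepsilon*\chi_\varepsilon$ satisfies Widder's hypothesis. Call its measure $M_\varepsilon$, and put $c_\varepsilon(s)=(\int e^{sx}\chi_\varepsilon(x)\,dx)^2\ge1$.

Convolutions commute, so uniqueness gives $c_\eta M_\varepsilon=c_\varepsilon M_\eta$. Thus $M=M_\varepsilon/c_\varepsilon$ is independent of $\varepsilon$ and has a finite Laplace transform. The mollifications of this transform are the $V_\varepsilon$, so it equals $V$. Finally, $F$ is smooth because it solves a constant-coefficient ordinary differential equation with smooth right side.

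Conversely, assume (9) and let $d\in\mathcal T$. The function $k(x)=\int(e^{y-x}-1)_+\,d(dy)$ is continuous with compact support. Taylor's formula in the variable $u$ gives $\int G(x)\,d(dx)=\int k\,(D^2-D)G\,dx$ for smooth $G$. Applying this in each variable,
$$\int F(\theta+x)\,(d*d)(dx)=\iint k(x)k(y)V(\theta+x+y)\,dx\,dy=\int e^{s\theta}\Big(\int k(x)e^{sx}dx\Big)^2M(ds)\ge0.\qquad∎$$

**Theorem 10.** *For a convex function $f:(0,\infty)\to\mathbb R$, the following are equivalent.*

*(a) $f$ preserves symmetry.*

*(b) Inequality (7) holds; that is, symmetry is preserved for two sensors, two quantizers and equal priors.*

*(c) Either $f(u)=-cu^s$ up to an affine term, with $c>0$ and $0<s<1$, or $f$ is smooth and satisfies (9).*

*Proof.* We have seen that (a) implies (b). Lemmas 8 and 9 show that (b) implies (c).

Assume (c). In the first case, $I_f$ is a constant minus a positive multiple of $\prod_i\int e^{sx}d\nu_i$. One quantizer minimizes every factor.

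In the second case, take an optimal design with the fewest distinct quantizers. Suppose that it uses two different ones, with laws $\nu$ and $\nu'$, at $n$ sensors in total. Let $I(j)$ be the divergence when $j$ of these sensors use the first and $n-j$ use the second. Each second difference of $I$ has the form
$$q\int F(\theta+x)\,(d*d*\zeta)(dx),\qquad d=\nu-\nu',\quad\zeta\in\mathcal E,$$
and is nonnegative by Lemma 9. Hence $I$ attains its maximum at $j=0$ or $j=n$, contradicting minimality. ∎

### 5.3 From broken symmetry to hardness

A single violation of (7) is enough to encode Partition, provided that the values of $f$ are accessible.

**Theorem 11.** *Suppose that $f$ does not preserve symmetry and that $|f(u)|\le C(u^C+u^{-C})$ for some $C$. Suppose also that, for each fixed rational $u>0$, the value $f(u)$ can be computed to within $2^{-j}$ in time polynomial in $j$. Given conditionally independent sensors, each with two prescribed quantizers, it is NP-hard to choose the quantizers that maximize $I_f$.*

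*Proof.* By Theorem 10, some $\nu,\nu'$ violate (7). For $d=\nu-\nu'$ we have $B(\nu,d)<0<B(\nu',d)$. Hence $B(d,d)<0$, and the continuous function $y\mapsto B(\delta_y,d)$ has a zero $y$. Translate $d$ by $-y$, put $\theta=2y$, and write $\Lambda(\zeta)=\int F(\theta+x)\,d\zeta(x)$. Then $\Lambda(d)=0$ and $\Lambda(d*d)<0$.

Call a measure *rational* if its masses, and the values of $e^x$ on its support, are rational. A member of $\mathcal T$ can be made rational by perturbing its atoms and solving the two linear constraints for two of its masses. Since $f$ is not affine, there is a rational $d'\in\mathcal T$ with $\Lambda(d')\ne0$. Perturb $e^\theta$ and $d$ slightly to make them rational. For a small real $t_0$, the measure $d_0=d+t_0d'$ then satisfies
$$\Lambda(d_0)=0,\qquad\Lambda(d_0*d_0)<0.$$
After scaling $d$ and $d'$ by a common small rational, we can fix a rational $\nu_0\in\mathcal E$ with $\nu_0\pm(d+td')\in\mathcal E$ whenever $|t-t_0|\le1$. Put $g=\nu_0-\delta_0$.

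Given an instance $m_1,\dots,m_n$ of Partition with sum $N$, let $\eta=1/(KN^3)$, $\varepsilon_i=\eta m_i$ and $\tau=\eta N$, where $K$ is a large constant integer. Take prior odds $e^\theta$, and offer sensor $i$ the two laws
$$\delta_0+\varepsilon_i(g+\sigma_id_i),\qquad\sigma_i=\pm1,\qquad d_i=d+t_id'.$$
Here $t_i$ is a rational within $\tau^2$ of $t_0-(\tau-\varepsilon_i)\Lambda(g*d_0)/\Lambda(d')$. It involves only a fixed finite set of values of $f$, and so can be computed in polynomial time. By construction,
$$d_i=d_0+O(\tau),\qquad\Lambda(d_i)+(\tau-\varepsilon_i)\Lambda(g*d_i)=O(\tau^2).$$

Expand the convolution of the chosen laws in the $\varepsilon_i$. By the growth condition, the terms of degree $j\ge3$ contribute at most $(C'\tau)^j/j!$ in absolute value to $\Lambda$, for a constant $C'$. Among the terms of degree at most two, those linear in the signs total $O(\tau^3)$ by the last display. Therefore
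$$I_f/q=C_0+\tfrac12\Lambda(d_0*d_0)\,\eta^2\Big(\sum_i\sigma_im_i\Big)^2+O(\tau^3),$$
with $C_0$ independent of the signs. Since $\tau^3=\eta^2/K$, every maximizer is balanced whenever balanced signs exist. ∎

### 5.4 Illustrative examples

**Mutual information:** The logistic loss has optimal risk equal to the conditional entropy of $Y$ given the messages. It is admissible, and its function $f(u)=u\log u-(1+u)\log(1+u)$ is strictly convex. By Theorem 4, maximizing the mutual information between $Y$ and one-bit messages is NP-hard for conditionally independent ternary sensors. By Theorem 6, two identical sensors can need different two-bit quantizers.

**Power divergences:** For $f(u)=u^s/(s(s-1))$, the left side of (9) is $s(s-1)u^s$. For either Kullback-Leibler divergence it is zero. Hence any finite positive combination of orders outside $(0,1)$ preserves symmetry. The symmetric $\chi^2$-divergence, with $f(u)=u^2+u^{-1}$, is an example that is neither additive nor multiplicative. Orders inside $(0,1)$ cannot be combined: $-u^{1/4}$ and $-u^{3/4}$ each give a decoupled problem, but their sum gives an NP-hard one.

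**A difference of divergences:** Let $f(u)=(u-1)\log u+c\sqrt u$, which is convex for $c\le8$. The left side of (9) is $c\sqrt u/16$. Thus subtracting a moderate multiple of the squared Hellinger distance from the symmetric Kullback-Leibler divergence preserves symmetry. Adding any positive multiple destroys it.

## 6 Conclusions

Among nontrivial losses that are bounded below, three properties single out the class of the exponential loss: sensors can be designed separately, identical sensors can share a quantizer, and, unless P = NP, optimal one-bit networks can be found in polynomial time. This class is different from the class of the 0-1 loss, for which consistency is established in [13, 14]. Unless P = NP, then, no such loss both ranks quantizers as the error probability does and admits efficient exact design.

Our hardness results concern exact optimization with probabilities written in binary, and they do not exclude approximation schemes. We also leave open the complexity of design within the family (9) when the sensors are not identical.
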